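\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Tight Bound on the Value of Delay\\ in Auctions with News Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When bidders have news utility, an auctioneer may gain from a delay between the decision to participate and the bid. Duraj (2018) showed this in a numerical example. We find, in closed form, the largest factor by which the delay can raise optimal revenue in his model. Values are independent and private, bidders are sophisticated and bid once, and news utility is not dominant in the good dimension. The factor depends only on the preference parameters and on which payment lotteries are allowed. It bounds the gain for any number of bidders, and for each number it is approached by regular distributions. With unit weight on news, loss aversion equal to two and unrestricted payments, it is about $1.677$.

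The auctions that approach the bound ration the good. Selling to the highest type above a threshold, the form assumed in the existing analysis of the delayed auction, can be strictly suboptimal. It can lose almost all revenue when loss aversion in money is large. Finally, for any fixed distribution with a smooth positive density on a bounded interval, the delay strictly lowers revenue once there are enough bidders.
\end{abstract}

\section{Introduction}

In many auctions a bidder registers on one day, bids on a later day, and learns the outcome later still. A bidder with news utility cares about this timing. When she registers she comes to expect a chance of winning and a payment, and she feels these as good and bad news. By the time she bids, those feelings are sunk. The self who bids therefore ranks outcomes differently from the self who registers.

Duraj \cite{duraj} built a theory of mechanism design on this observation. In his timeline A all stages happen at once. In timeline B only the outcome is delayed. In timeline C there is also a delay between participation and play. For auctions he shows that B never earns more than A, and he gives a numerical example in which either A or C is better, depending on loss aversion. This leaves open how large the gain from C can be. It is not even clear that it is bounded, since richer dynamic mechanisms can extract almost the full surplus from a buyer with news utility \cite{zz}.

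We answer this question for Duraj's auction model, keeping his assumption that news utility is not dominant in the good dimension. Theorem \ref{thm:main} gives an explicit constant $\Phi\ge1$ such that timeline C earns at most $\Phi$ times the revenue of Myerson's auction with classical bidders. The constant cannot be lowered for any number of bidders, even among regular distributions. Timeline A earns a known multiple of Myerson's revenue, so this determines the supremum of the ratio between the two timelines.

The auctions that approach the bound combine two instruments. Participants with low values all get nearly the same chance of winning, and they are sorted by the riskiness of their payments. Participants with higher values pay sure amounts and buy further chances of winning in small steps. To show that nothing does better, we split an arbitrary mechanism into layers according to how risky its payments are. Each layer turns out to be incentive compatible for a classical bidder, and Chebyshev's integral inequality bounds the probability of winning that the layers use together.

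Two further results complete the comparison. First, the analysis of timeline C in \cite{duraj} considers only auctions that sell to the highest type above a threshold. Theorem \ref{thm:threshold} shows that this restriction can cost more than $12\%$ of revenue at common parameter values, and almost all revenue when loss aversion in money is large. Second, Proposition \ref{prop:large} shows that, for a fixed distribution, timeline A is strictly better in large markets. So when payment lotteries are allowed, both rankings of A and C occur at every admissible vector of preference parameters.

The next two subsections describe preferences and earlier work. Section \ref{sec:model} sets up the auction problem and Section \ref{sec:value} states the main results. All proofs are in the appendices.

\subsection{Preferences}

Preferences are those of \cite{duraj}. A bidder puts weights $\mu^g,\mu^m>0$ on news about the good and about money, and her loss aversion parameters are $\lambda^g,\lambda^m>1$. Write
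\[
\Lambda^g=\mu^g(\lambda^g-1),\qquad \Lambda^m=\mu^m(\lambda^m-1),\qquad a=1+\mu^g,\qquad k=1+\lambda^m\mu^m .
\]
Suppose that she has value $\theta\ge0$, wins with probability $Q$, and makes an integrable random payment $t$. Let $t'$ be an independent copy of $t$, and set
\[
T=\E[t],\qquad T^-=\E[(-t)^+],\qquad \omega=\E[(t-t')^+].
\]

\paragraph{Intrinsic utility and news utility.} Expected intrinsic utility is $\theta Q-T$. Before the auction is announced the bidder expects to get nothing and pay nothing. Accepting it produces the \emph{surprise effect}
\[
\mu^g\theta Q-\lambda^m\mu^mT-\Lambda^mT^- .
\]
If the outcome is delayed, she also compares it with what she has come to expect. In expectation this \emph{realization effect} equals $-\Lambda^g\theta Q(1-Q)-\Lambda^m\omega$.

\paragraph{Decision utilities.} Staying out gives utility zero. In timeline A a single self adds the surprise effect to intrinsic utility and maximizes
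\begin{equation}\label{eq:A}
a\theta Q-kT-\Lambda^mT^- .
\end{equation}
In timeline C the \emph{play-self} counts intrinsic utility and the realization effect, so she maximizes $\theta W^C(Q)-P$. The \emph{participation-self} foresees this choice and counts all three terms, which add up to $\theta W^B(Q)-D$. Here
\begin{align*}
W^C(Q)&=Q-\Lambda^gQ(1-Q), & P&=T+\Lambda^m\omega,\\
W^B(Q)&=W^C(Q)+\mu^gQ, & D&=P+(k-1)T+\Lambda^mT^- .
\end{align*}
These are Duraj's perceived valuations and perceived transfers; his symbols for $P$ and $D$ are $\Upsilon^C$ and $\Upsilon^B$. We always have $P\ge T$ and $D\ge kT$, with equality for a sure non-negative payment. Multiplying $t$ by a positive constant multiplies $T$, $P$ and $D$ by that constant.

\subsection{Related Literature}

News utility is due to K\H{o}szegi and Rabin \cite{kr}. The closest work is \cite{duraj}. From it we take the model, the revenue formula for timeline A, and the idea that payment risk is a useful instrument in timeline C. It contains no bound on the gain from that timeline. Eisenhuth \cite{eisenhuth} and Gershkov et al.\ \cite{gmsz} derive optimal static auctions under loss aversion and constant risk aversion, respectively. Balzer et al.\ \cite{brw} compare a static and a dynamic format with loss-averse bidders. Esteban et al.\ \cite{ems} study a related conflict between entry and choice for consumers who face temptation.

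Ahn, Zhang and Zhang \cite{azz} and Rivera Mora and Strack \cite{rs} show that dynamic mechanisms can extract almost the full surplus from broad classes of agents who violate expected utility. Zhang and Zhang \cite{zz} give an example of this with news utility. These mechanisms alternate decisions with the resolution of risk, which timeline C does not permit. With a bounded number of stages, \cite{azz} shows that revenue from one buyer tends to the risk-neutral level as preferences become risk neutral. Our preferences are different, and we obtain an exact constant at fixed parameters and for any number of bidders.

With sure payments, $a<k$ and negligible $\Lambda^g$, the participation constraint in timeline C resembles a return-on-investment constraint. For a single bidder with such a constraint and decreasing marginal revenue, Lv et al.\ \cite{lv} show that the optimal probability of sale rises gradually with the value; see also \cite{zhuang}. The small steps in our construction are a discrete version of their idea. We also use two standard tools: distributions close to the equal-revenue distribution (see e.g.\ \cite{hr}), and the monotonicity of optimal revenue under stochastic dominance (see e.g.\ \cite{dhp}), of which Lemma \ref{lem:classical} is a variant.

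\section{The auction model}\label{sec:model}

\subsection{Set Up}

A risk-neutral auctioneer with full commitment offers one indivisible good to $n\ge1$ bidders. Their preference parameters are identical and commonly known. We maintain the following assumption, both parts of which come from \cite{duraj}.

\paragraph{Assumption (A).} Values are private and i.i.d.\ Their distribution $F$ has a continuously differentiable, strictly positive density $f$ on an interval $[\underline\theta,\bar\theta]\subset[0,\infty)$. News utility is not dominant in the good dimension: $\Lambda^g\le1$.

\medskip
The last condition makes $W^C$ and $W^B$ strictly increasing on $[0,1]$. Both are convex and vanish at zero, with $W^C(1)=1$ and $W^B(1)=a$. We call $F$ \emph{regular} if the virtual valuation $\gamma(\theta)=\theta-(1-F(\theta))/f(\theta)$ is strictly increasing. Regularity is not assumed.

Each bidder either stays out, in which case she gets nothing and pays nothing, or participates and sends one message. A mechanism maps these decisions to an allocation and payments, possibly at random. In timeline C a bidder learns nothing between participation and play, and the outcome is later revealed all at once. Mechanisms need not be symmetric.

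We consider three \emph{payment regimes}. Under \emph{all-pay} rules a participant's payment is determined by her own message. Under \emph{non-negative} rules it may be random, but the auctioneer never pays her. Under \emph{unrestricted} rules it may be any integrable lottery.

Fix a regime. Let $R^A$ and $R^C$ be the suprema of expected revenue in the two timelines, over mechanisms and their equilibria in measurable pure strategies. Let $R^0$ be Myerson's \cite{myerson} optimal revenue from risk-neutral bidders with the same values.

\begin{proposition}\label{prop:A}
In each regime, $R^A=\frac ak R^0$.
\end{proposition}

\subsection{Incentive Compatibility and Individual Rationality}

Fix an equilibrium in timeline C and a bidder. Let $S$ be the set of her types that participate; it need not be an interval. For $\theta\in S$ let $Q(\theta)$, $T(\theta)$, $P(\theta)$ and $D(\theta)$ describe her interim prospects. For all $\theta,\theta'\in S$,
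\begin{align}
\theta W^C(Q(\theta))-P(\theta)&\ge\theta W^C(Q(\theta'))-P(\theta'),\tag{IC}\\
\theta W^B(Q(\theta))&\ge D(\theta).\tag{IR}
\end{align}

The play-self sees only $P$, of which the part $T$ is cash and the rest is disutility from risk. The participation-self weights the cash more heavily. So the auctioneer can try to attract a low type by replacing cash with risk, without affecting (IC). The next function measures how far this can go. For $r\in(0,1]$ let
\[
d(r)=\inf\{D/P:\ t\text{ is allowed in the regime},\ T>0,\ T\ge rP\},
\qquad
\sigma=\int_0^1\frac{dr}{d(r)} .
\]
The function $d$ is non-decreasing and $1+(k-1)r\le d(r)\le k$. Hence $1/k\le\sigma<1$.

\begin{proposition}\label{prop:sigma}
Let $d_*=\frac{k+\Lambda^m}{1+\Lambda^m}$ and $\kappa=\mu^m+\frac{\Lambda^m-1}{2}$.

1) Under all-pay rules, $\sigma=1/k$.

2) Under non-negative rules, and under unrestricted rules when $\kappa\le0$,
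\[
\sigma=\frac1{k+\Lambda^m}+\frac{\ln(k/d_*)}{k-1}.
\]

3) Under unrestricted rules when $\kappa>0$,
\[
\sigma=\frac{\ln(2d_*/3)}{\kappa}+\frac{\ln(k/d_*)}{k-1}.
\]
In cases 2) and 3), $\sigma>1/k$.
\end{proposition}

The regime enters our bounds only through $\sigma$.\footnote{The program for timeline C in the appendix of \cite{duraj} omits the term $\Lambda^mT^-$ from $D$ while leaving $\omega$ unrestricted. The proofs for Section \ref{sec:value} apply unchanged to that version of $D$, for which $d(r)=1+(k-1)r$ and $\sigma=(\ln k)/(k-1)$.}

\section{The value of delay}\label{sec:value}

\subsection{The tight bound}

Define
\[
\varphi(q)=\sigma W^B(q)-W^C(q),\qquad \Phi=1+\max_{q\in[0,1]}\varphi(q).
\]
We have $\varphi(q)=\alpha q-\beta q^2$ with $\alpha=\sigma\mu^g-(1-\sigma)(1-\Lambda^g)$ and $\beta=(1-\sigma)\Lambda^g>0$. Therefore
\[
\Phi=\begin{cases}
1&\text{if }\alpha\le0,\\
1+\alpha^2/(4\beta)&\text{if }0<\alpha<2\beta,\\
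\sigma a&\text{if }\alpha\ge2\beta .
\end{cases}
\]
For $H\ge1$ let $F_H$ be the distribution on $[0,H]$ given by
\[
1-F_H(\theta)=\frac{1-\theta/H}{1+\theta}.
\]
Its density is $(1+1/H)/(1+\theta)^2$ and its virtual valuation is $(\theta^2+2\theta-H)/(H+1)$. So it satisfies Assumption (A) and is regular.

\begin{theorem}\label{thm:main}
Let Assumption (A) hold, and fix a payment regime and any $n\ge1$.

1) For every $F$,
\[
R^C\le\Phi R^0=\frac ka\,\Phi\,R^A .
\]

2) For $F=F_H$, as $H\to\infty$, we have $R^C\to n\Phi$ and $R^0\to n$.

Consequently, over all distributions and also over regular ones,
\[
\sup_F\frac{R^C}{R^A}=\frac{1+\lambda^m\mu^m}{1+\mu^g}\,\Phi .
\]
\end{theorem}

To see where $\Phi$ comes from, think of one bidder whose value exceeds each large $z$ with probability $1/z$, so that classical revenue is one. Offer her a chance $q$ of winning at a fixed perceived transfer $P$, with a choice of cash shares. A type can afford the cash share $r$ when her value exceeds $d(r)P/W^B(q)$. Adding up over $r$, these offers earn $\sigma W^B(q)$. The rest of the good is then sold to the play-self in small steps. If the steps go to types that are far apart, the participation-self does not object, and they earn $1-W^C(q)$. The total is $1+\varphi(q)$.

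The formula shows which instruments matter. If $\alpha\le0$, timeline C never earns more than Myerson's revenue, and all-pay rules already approach the bound. If $\alpha>0$, timeline C can earn more from loss-averse bidders than any auction earns from classical ones.

The proof of part 1) treats one bidder at a time and also covers independent values with different distributions. The auctions in part 2) have finitely many messages. In the equilibrium we construct, all but finitely many types have strict preferences at both stages, so favorable tie-breaking plays no role.

\paragraph{Example 1.} Let $\mu^g=\mu^m=1$ and $\lambda^g=\lambda^m=2$. Then $a=2$, $k=3$, $d_*=2$ and $\kappa=1$. Also $\alpha=\sigma$ and $\beta=1-\sigma$. The three regimes give the following values.
\[
\begin{array}{l|c|c|c}
\text{regime}&\sigma&\Phi=\sup R^C/R^0&\sup R^C/R^A\\ \hline
\text{all-pay}&1/3&25/24&25/16\\
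\text{non-negative}&\frac14+\frac12\ln\frac32&\approx1.094&\approx1.640\\
\text{unrestricted}&\frac12\ln\frac83&\approx1.118&\approx1.677
\end{array}
\]
Most of the largest possible gain is available without any payment risk.

\subsection{Threshold auctions}

Call a timeline C auction a \emph{threshold auction} if, for some $\hat\theta$, the types $\theta\ge\hat\theta$ participate and win with probability $F(\theta)^{n-1}$, while lower types get nothing and pay nothing. Payments may be any lotteries that the regime allows. The appendix of \cite{duraj} argues that incentive compatibility and symmetry justify restricting attention to these auctions. The restriction can be costly, even for regular distributions.

\begin{theorem}\label{thm:threshold}
Let $\Lambda^g\le1$, $n\ge2$ and $F=F_H$, and fix a payment regime.

1) Every threshold auction earns at most $n\Phi_n$, where
\[
\Phi_n=\max_{u\in[0,1]}\Big\{\sigma uW^B(u^{n-1})+\int_u^1 s\,dW^C(s^{n-1})\Big\}.
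\]
If $\alpha<2\beta$, then $\Phi_n<\Phi$, so no threshold auction is optimal for large $H$.

2) Every threshold auction earns at most $n(2a+8n)(1+\ln(1+k))/k$. Hence, for any $\varepsilon>0$, if $\lambda^m$ and then $H$ are taken large enough, no threshold auction earns more than $\varepsilon R^C$.
\end{theorem}

A threshold auction lets competition dictate how fast the probability of winning rises with the type. In timeline C the auctioneer wants to choose this speed, because it governs how much the play-self can be charged before the participation-self withdraws.

\paragraph{Example 2.} Take the parameters of Example 1, two bidders and unrestricted payments. The expression defining $\Phi_2$ is $\sigma(u^3+u^2)+\frac23(1-u^3)$. It increases on $[0,1]$ because $\sigma>2/5$. So $\Phi_2=2\sigma\approx0.981$, and for large $H$ threshold auctions earn less than $88\%$ of $R^C$.

\subsection{Timeline Optimality}

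Theorem \ref{thm:main} fixes the number of bidders and varies the distribution. Doing the opposite reverses the ranking.

\begin{proposition}\label{prop:large}
Fix any preference parameters with $\Lambda^g\le1$.

1) Under non-negative or unrestricted rules, for every $n$ there is a regular $F$ with $R^C>R^A$.

2) In each regime, for every $F$ satisfying Assumption (A), $R^C<R^A$ for all large $n$.
\end{proposition}

This gives an analytic proof, at every admissible parameter vector, of the second part of Theorem 2 in \cite{duraj}. In particular, timeline C can be better even when loss aversion in money is weak and the lowest value is zero. The reason for part 2) is that timeline A leaves almost no rent in a large market. In timeline C, bidders must still be compensated for not knowing whether they will win.

\section{Conclusions}

In Duraj's auction model, separating participation from play raises revenue by at most a constant factor, and we have computed the best constant. Some questions remain. The distributions that approach the bound have long tails, and the bound may be smaller under a monotone hazard rate. We have not characterized the optimal timeline C auction for a given distribution, a problem that Theorem \ref{thm:threshold} reopens. Finally, when $\Lambda^g>1$ the probability of winning need not increase with the type, and our proof of the upper bound does not apply.

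\begin{appendices}

\section{Auxiliary Results}

Call a pair of functions $X,p:S\to[0,\infty)$ \emph{classical on $S$} if
\[
\theta X(\theta)-p(\theta)\ge\max\{0,\ \theta X(\theta')-p(\theta')\}\qquad\text{for all }\theta,\theta'\in S .
\]
Both functions are then non-decreasing. Averages and positive multiples of classical pairs are classical.

We use the following consequence of Myerson's theorem, with ironing if needed \cite{myerson}. If the interim winning probabilities of an allocation rule agree almost everywhere with non-decreasing functions $X_i^*$, then $\sum_i\E[\gamma(\theta_i)X_i^*(\theta_i)]\le R^0$.

\begin{lemma}\label{lem:classical}
Let $Q_1,\dots,Q_n$ be the interim winning probabilities of an allocation rule. Suppose that $(X_i,p_i)$ is classical on a Borel set $S_i$ and that $X_i\le Q_i$ there. Then $\sum_i\E[p_i(\theta_i)\one_{\{\theta_i\in S_i\}}]\le R^0$.
\end{lemma}

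\begin{proof}
Fix a bidder, drop the index, and set $X=p=0$ outside $S$. Let $m(x)=\Pr(X(\theta)>x)$ and $s(x)=\inf\{\theta\in S:X(\theta)>x\}$, with $s(x)=\bar\theta$ if this set is empty.

The function $U(z)=\max\{0,\sup_{\theta'\in S}(zX(\theta')-p(\theta'))\}$ is convex and non-decreasing, and $U(0)=0$. At each $\theta\in S$ it equals $\theta X(\theta)-p(\theta)$ and has $X(\theta)$ as a subgradient. So $U'(z)>x$ for almost every $z\in(s(x),\bar\theta)$. For $\theta\in S$ this gives $U(\theta)\ge\int_0^{X(\theta)}(\theta-s(x))\,dx$, that is, $p(\theta)\le\int_0^{X(\theta)}s(x)\,dx$.

Let $y(x)=F^{-1}(1-m(x))$ and $X^*(\theta)=\int_0^1\one_{\{\theta>y(x)\}}dx$. Then $X^*$ is non-decreasing, and $X^*(\theta)$ has the same distribution as $X(\theta)$. Since $m(x)\le1-F(s(x))$, we have $s(x)\le y(x)$. Using $\E[\gamma(\theta)\one_{\{\theta>y\}}]=y(1-F(y))$,
\[
\E[p(\theta)]\le\int_0^1s(x)m(x)\,dx\le\int_0^1y(x)m(x)\,dx=\E[\gamma(\theta)X^*(\theta)].
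\]

It remains to find an allocation rule with interim probabilities $X_i^*$. Modify the given rule so that a winner $i$ keeps the good only with probability $X_i(\theta_i)/Q_i(\theta_i)$, where $0/0=0$. This yields interim probabilities $X_i$. Given the types, draw $\tilde\theta_i$ independently from $F$ conditional on $X_i(\tilde\theta_i)=X_i^*(\theta_i)$, and apply the modified rule to $\tilde\theta$. The $\tilde\theta_i$ are independent with distribution $F$. So almost every type $\theta_i$ wins with probability $X_i^*(\theta_i)$.
\end{proof}

The next lemma is the main step in the upper bound.

\begin{lemma}\label{lem:layers}
If (IC) and (IR) hold on $S$, there is a classical pair $(X,p)$ on $S$ with $p(\theta)\ge T(\theta)$ and $X(\theta)\le\Phi\,Q(\theta)$ for all $\theta\in S$.
\end{lemma}

\begin{proof}
Write $w(\theta)=W^C(Q(\theta))$. By (IC), $w$ and $P$ are non-decreasing on $S$. So is $Q$, because $W^C$ is strictly increasing.

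\emph{Step 1: layers.} For $r\in(0,1]$ let
\[
S_r=\{\theta\in S:\ T(\theta)>0,\ T(\theta)\ge rP(\theta)\},\qquad
\hat S_r=\{\theta\in S:\ \theta\ge s\text{ for some }s\in S_r\}.
\]
Both sets shrink as $r$ grows. If $S_r\neq\emptyset$, let $\theta_r,Q_r,P_r\ge0$ be the infima of $\theta$, $Q$ and $P$ over $S_r$, and let $w_r=W^C(Q_r)$. By monotonicity these are the limits along a single sequence in $S_r$. On $S_r$ we have $d(r)P\le D\le\theta W^B(Q)$. Taking limits in this inequality and in (IC) gives
\begin{gather}
d(r)P_r\le\theta_rW^B(Q_r),\label{eq:limIR}\\
\theta_r\,(w(\theta)-w_r)\le P(\theta)-P_r\le\theta\,(w(\theta)-w_r)\qquad(\theta\in S).\label{eq:limIC}
\end{gather}
By \eqref{eq:limIR} we can write $P_r=\theta_rc_r$ with $0\le c_r\le W^B(Q_r)/d(r)$, taking $c_r=0$ if $\theta_r=0$. Define
\[
(X_r(\theta),p_r(\theta))=\begin{cases}(c_r+w(\theta)-w_r,\ P(\theta))&\text{if }\theta\in\hat S_r,\\ (0,0)&\text{if }\theta\in S\setminus\hat S_r.\end{cases}
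\]
If $S_r$ is empty, this pair is identically zero.

Each pair $(X_r,p_r)$ is classical on $S$. Indeed, it is non-negative, and \eqref{eq:limIC} gives
\[
\theta_rX_r(\theta)\le p_r(\theta)\le\theta X_r(\theta)\qquad(\theta\in\hat S_r).
\]
By the second inequality, a type in $\hat S_r$ weakly prefers her offer to $(0,0)$. She weakly prefers it to the other offers by (IC), since $X_r-w$ is constant on $\hat S_r$. A type in $S\setminus\hat S_r$ is at most $\theta_r$, so by the first inequality no offer gives her positive utility.

\emph{Step 2: averaging.} Let $X=\int_0^1X_r\,dr$ and $p=\int_0^1p_r\,dr$. The integrands are measurable because $\theta_r$, $Q_r$ and $P_r$ are monotone in $r$. The pair $(X,p)$ is classical. If $T(\theta)>0$, then $\theta\in S_r$ for all $r\le T(\theta)/P(\theta)$, and so $p(\theta)\ge T(\theta)$. If $T(\theta)\le0$ this inequality is trivial.

\emph{Step 3: Chebyshev's inequality.} Fix $\theta\in S$ and write $Q=Q(\theta)$. Let $q_r=Q_r$ if $\theta\in\hat S_r$, and $q_r=Q$ otherwise. Then $q_r$ is non-decreasing in $r$ and $q_r\le Q$. In both cases
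\[
X_r(\theta)\le W^C(Q)-W^C(q_r)+\frac{W^B(q_r)}{d(r)} .
\]
Now $W^B(q_r)$ is non-decreasing in $r$ and $1/d(r)$ is non-increasing. By Chebyshev's integral inequality, the integral of their product over $(0,1]$ is at most the product of their integrals. Hence
\[
X(\theta)\le W^C(Q)+\int_0^1\varphi(q_r)\,dr\le W^C(Q)+\max_{0\le q\le Q}\varphi(q).
\]

\emph{Step 4: convexity.} Fix $q\in[0,1]$. The function $Q\mapsto W^C(Q)+\varphi(q)-\Phi Q$ is convex on $[q,1]$. At $Q=1$ it is non-positive by the definition of $\Phi$. At $Q=q$ it equals $\sigma W^B(q)-\Phi q\le(\sigma a-\Phi)q$, which is non-positive because $\Phi\ge1+\varphi(1)=\sigma a$. So it is non-positive on all of $[q,1]$. With Step 3 this gives $X(\theta)\le\Phi Q(\theta)$.
\end{proof}

\section{Proofs for Section \ref{sec:model}}

\begin{proof}[Proof of Proposition \ref{prop:A}]
Dividing \eqref{eq:A} by $a$ gives the utility of a risk-neutral bidder whose expected payment is $(kT+\Lambda^mT^-)/a\ge kT/a$. So $\frac kaR^A\le R^0$. For the converse, run Myerson's auction in all-pay form, where payments are non-negative, and multiply them by $a/k$.
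\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sigma}]
A sure positive payment has $P=T$ and $D=kT$, which proves 1). For the other cases write $\Lambda=\Lambda^m$ and $r_*=1/(1+\Lambda)$, so that $d_*=1+(k-1)r_*$.

Scale a lottery with $T>0$ so that $P=1$. Then $T\le1$, $\Lambda\omega=1-T$ and $D=1+(k-1)T+\Lambda T^-$. From $(t-t')^+\le t^++(-t')^+$ we get $\omega\le T+2T^-$. Hence
\begin{equation}\label{eq:D}
D\ge1+(k-1)T+\tfrac12\big(1-(1+\Lambda)T\big)^+ ,
\end{equation}
and a non-negative lottery must have $T\ge r_*$.

These restrictions are tight. For $T\in(r_*,1]$, let $t=T/\rho$ with probability $\rho$ and $t=0$ otherwise. Then $\omega=(1-\rho)T$, some $\rho\in(0,1]$ gives $P=1$, and \eqref{eq:D} holds with equality. For $T\in(0,r_*]$, let $t$ equal $(T+z)/\rho$ and $-z/\rho$ with probability $\rho<1/2$ each, and $0$ otherwise. Then $T^-=z$ and $\omega=(1-\rho)(T+2z)$. Some $z\ge0$ gives $P=1$, and as $\rho\to0$, $D$ tends to the right side of \eqref{eq:D}.

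It follows that $d(r)=1+(k-1)r$ for $r\ge r_*$ in both regimes. For $r<r_*$, non-negative rules give $d(r)=d_*$. On $(0,r_*]$ the right side of \eqref{eq:D} equals $\frac32+\kappa T$. So for $r<r_*$ unrestricted rules give $d(r)=d_*$ if $\kappa\le0$, and $d(r)=\frac32+\kappa r$ if $\kappa>0$. Integrating $1/d$ gives the formulas. Finally, $\sigma>1/k$ because $d(r)<k$ for $r<1$.
\end{proof}

\section{Proofs for Section \ref{sec:value}}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1)]
Take any equilibrium in timeline C and apply Lemma \ref{lem:layers} to each bidder. The pairs $(X_i/\Phi,p_i/\Phi)$ satisfy the hypotheses of Lemma \ref{lem:classical}. Since $T_i\le p_i$, revenue is at most $\Phi R^0$. The equality in the statement is Proposition \ref{prop:A}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2)]
A \emph{ladder} consists of cutoffs $0<z_1<\dots<z_J$, probabilities $0<Q_1<\dots<Q_J<1$ and allowed lotteries $t_1,\dots,t_J$, such that $D_1=z_1W^B(Q_1)$ and, for $j\ge2$,
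\begin{align}
P_j-P_{j-1}&=z_j\big(W^C(Q_j)-W^C(Q_{j-1})\big),\label{eq:L1}\\
D_j&<z_jW^B(Q_j).\label{eq:L2}
\end{align}
Its \emph{value} is $V=\sum_{j=1}^J(T_j-T_{j-1})/z_j$, where $T_0=0$.

\emph{Step 1: from a ladder to an auction.} Let $h=\sqrt H$ and $\pi=F_H(hz_1)^{n-1}$. For large $H$ we have $hz_J<H$ and $\pi\ge Q_J$. Each participant names an option $j$ and pays an independent draw of $ht_j$. If she is the only participant, she receives the good with probability $Q_j/\pi$. If there are several participants, the good is withheld.

Suppose that the other bidders participate exactly when their values are at least $hz_1$. Then option $j$ wins with probability $Q_j$. By \eqref{eq:L1}, the play-self strictly prefers $j$ to $j-1$ when $\theta>hz_j$, and $j-1$ to $j$ when $\theta<hz_j$. So her unique best option is $j$ on $(hz_j,hz_{j+1})$, where $z_{J+1}=\infty$, and it is option $1$ for all $\theta<hz_2$. By \eqref{eq:L2} and the condition on $D_1$, the participation-self then strictly prefers to enter above $hz_1$ and to stay out below it. This is therefore an equilibrium. Its revenue is
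\[
n\sum_{j=1}^J(T_j-T_{j-1})\,h\,\big(1-F_H(hz_j)\big).
\]
As $H\to\infty$ this tends to $nV$, because $h(1-F_H(hz))\to1/z$ for each $z>0$.

It remains to build ladders with values close to $\Phi$. Fix $0<q<\bar q<1$, $\varepsilon>0$ and an integer $N\ge2$. Steps 2 and 3 meet all the requirements except that $Q_1=\dots=Q_N$. Step 4 removes these ties.

\emph{Step 2: sorting by payment risk.} For $j\le N$ set $Q_j=q$. By the definition of $d$, there is an allowed lottery $t_j$ with
\[
P_j=1,\qquad T_j\ge j/N,\qquad D_j<d(j/N)+\varepsilon j/N .
\]
In particular $T_N=P_N=1$. Set $z_1=D_1/W^B(q)$, and $z_j=(d(j/N)+\varepsilon j/N)/W^B(q)$ for $2\le j\le N$. The cutoffs increase strictly, and \eqref{eq:L1} and \eqref{eq:L2} hold. Summing by parts and using $T_j\ge j/N$,
\[
\sum_{j=1}^N\frac{T_j-T_{j-1}}{z_j}\ \ge\ \frac1N\sum_{j=1}^N\frac1{z_j}\ \ge\ \frac{W^B(q)}N\sum_{j=1}^N\frac1{d(j/N)+\varepsilon}.
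\]
Since $d$ is monotone and at least one, the last expression tends to $\sigma W^B(q)$ as $N\to\infty$ and $\varepsilon\to0$.

\emph{Step 3: selling the rest in small steps.} Choose $q=Q_N<Q_{N+1}<\dots<Q_J=\bar q$ so that each increment $\delta_j=W^C(Q_j)-W^C(Q_{j-1})$ is less than $W^B(q)/k$. For $j=N+1,\dots,J$ in turn, choose $z_j>z_{j-1}$ so large that
\[
k\,(P_{j-1}+z_j\delta_j)<z_jW^B(q),
\]
and let $t_j$ be the sure payment $P_{j-1}+z_j\delta_j$. Then \eqref{eq:L1} and \eqref{eq:L2} hold. These options add $\sum_{j>N}\delta_j=W^C(\bar q)-W^C(q)$ to the value.

\emph{Step 4: removing ties.} Keep the cutoffs and replace $Q_j$ by $Q_j+(j-1)\eta$, where $\eta>0$. Recompute the $P_j$ from $P_1=1$ and \eqref{eq:L1}, and rescale each $t_j$ to match. The first option is unchanged and all quantities are continuous in $\eta$. So for small $\eta$ the strict inequalities \eqref{eq:L2} survive, and we have a ladder whose value is arbitrarily close to the previous one.

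\emph{Step 5: limits.} Taking $\bar q$ near one, we obtain ladders whose values come arbitrarily close to $1+\varphi(q)$ or exceed it. The supremum of $1+\varphi(q)$ over $q\in(0,1)$ is $\Phi$, so $\liminf_{H\to\infty}R^C\ge n\Phi$. In a classical auction no bidder pays more in expectation than the monopoly revenue $\max_\theta\theta(1-F_H(\theta))\le1$. With part 1) this gives $R^C\le\Phi R^0\le n\Phi$, and both limits follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Write $F=F_H$ and $w(\theta)=W^C(F(\theta)^{n-1})$. Fix a bidder and let $S=[\hat\theta,H]$. Since $w$ is continuous, (IC) implies that $P$ is continuous on $S$ and that $dP(\theta)=\theta\,dw(\theta)$.

1) We use the layers of Lemma \ref{lem:layers}. Let $u_r=F(\theta_r)$, with $u_r=1$ if $S_r$ is empty. Then $u_r$ is non-decreasing in $r$. Note that $\theta(1-F(\theta))\le\theta/(1+\theta)\le F(\theta)$. If $S_r\ne\emptyset$, this and \eqref{eq:limIR} give
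\begin{align*}
\E[p_r(\theta)\one_{\{\theta\in S\}}]&=P_r(1-F(\theta_r))+\int_{\theta_r}^H\theta(1-F(\theta))\,dw(\theta)\\
&\le\frac{u_rW^B(u_r^{n-1})}{d(r)}+\int_{u_r}^1s\,dW^C(s^{n-1}).
\end{align*}
The final bound is trivial if $S_r$ is empty. Integrate over $r$ and apply Chebyshev's inequality to the first term. Since $T\le p$, the bidder's expected payment is at most $\Phi_n$.

Now let $\alpha<2\beta$, so that $q=1$ does not maximize $\varphi$. At $u=1$ the expression defining $\Phi_n$ equals $\sigma a=1+\varphi(1)<\Phi$. For $u<1$ its integral term is strictly less than $1-W^C(u^{n-1})$, so the expression is strictly less than $1+\varphi(u^{n-1})\le\Phi$. It is continuous in $u$, and hence $\Phi_n<\Phi$. The last claim follows from $R^C\to n\Phi$.

2) Only types with $T>0$ matter for an upper bound. Suppose that there are some, and let $\theta_0$ be their infimum. For these types (IR) gives $kT\le D\le a\theta$ and $P\le D\le a\theta$. So $P(\theta_0)\le a\theta_0$. We also have $f(\theta)\le2/(1+\theta)^2$ and $w'\le2nf$. Therefore, for $\theta\ge\theta_0$,
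\[
T(\theta)\le\min\big\{a\theta/k,\ \ a\theta_0+4n\ln(1+\theta)\big\}.
\]
Use the first bound below $y=k(1+\theta_0)$ and the second above it. The bidder's expected payment is at most
\begin{align*}
&\frac{2a}k\ln\frac{1+y}{1+\theta_0}+\frac{a\theta_0}{1+y}+8n\int_k^\infty\frac{\ln(1+\theta)}{(1+\theta)^2}\,d\theta\\
&\qquad\le\frac{2a\ln(1+k)}k+\frac ak+8n\,\frac{1+\ln(1+k)}{1+k}.
\end{align*}
This gives the stated bound. It tends to zero as $\lambda^m\to\infty$, uniformly in $H$. For each fixed $\lambda^m$, on the other hand, $R^C\to n\Phi\ge n$ as $H\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:large}]
1) We have $\frac ka\Phi\ge k\sigma$, and $k\sigma>1$ by Proposition \ref{prop:sigma}. Apply part 2) of Theorem \ref{thm:main}.

2) Take any equilibrium in timeline C. Set $Q_i=0$ for types that stay out, and let $x_i$ be the indicator that bidder $i$ wins. From $kT\le D$ and (IR), $k$ times revenue is at most $\E[Z]$, where
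\[
Z=\sum_ix_i\,\theta_i\,\big(a-\Lambda^g(1-Q_i(\theta_i))\big)\le a\bar\theta .
\]
Let $\theta_{\rm med}<\bar\theta$ be the median of $F$. The events $\{\theta_i>\theta_{\rm med},\ Q_i(\theta_i)\ge\frac12\}$ are independent. Their probabilities $\pi_i$ satisfy $\pi_i\le\frac12$ and $\sum_i\pi_i\le2\sum_i\E[Q_i]\le2$. Since $1-x\ge4^{-x}$ on $[0,\frac12]$, with probability at least $1/16$ none of them occurs. In that case
\[
Z\le\max\{a\theta_{\rm med},\ (a-\Lambda^g/2)\bar\theta\}=a\bar\theta-\delta,
\]
where $\delta>0$ does not depend on $n$. Hence $kR^C\le a\bar\theta-\delta/16$ for all $n$. The revenue of the second-price auction tends to $\bar\theta$ as $n\to\infty$, so $kR^A=aR^0\to a\bar\theta$.
\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem{azz} D. S. Ahn, M. Zhang and M. Zhang (2026). Mechanism design beyond expected utility: dynamic (in)consistency and full surplus extraction. arXiv:2612.38125.

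\bibitem{brw} B. Balzer, A. Rosato and J. von Wangenheim (2022). Dutch vs.\ first-price auctions with expectations-based loss-averse bidders. \emph{Journal of Economic Theory} 205.

\bibitem{dhp} N. R. Devanur, Z. Huang and C.-A. Psomas (2016). The sample complexity of auctions with side information. \emph{ACM Symposium on Theory of Computing}.

\bibitem{duraj} J. Duraj (2018). Mechanism design with news utility. arXiv:1808.04020.

\bibitem{eisenhuth} R. Eisenhuth (2019). Reference-dependent mechanism design. \emph{Economic Theory Bulletin} 7.

\bibitem{ems} S. Esteban, E. Miyagawa and M. Shum (2007). Nonlinear pricing with self-control preferences. \emph{Journal of Economic Theory} 135, 306--338.

\bibitem{gmsz} A. Gershkov, B. Moldovanu, P. Strack and M. Zhang (2022). Optimal auctions: non-expected utility and constant risk aversion. \emph{Review of Economic Studies} 89.

\bibitem{hr} J. D. Hartline and T. Roughgarden (2009). Simple versus optimal mechanisms. \emph{ACM Conference on Electronic Commerce}.

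\bibitem{kr} B. K\H{o}szegi and M. Rabin (2009). Reference-dependent consumption plans. \emph{American Economic Review} 99, 909--936.

\bibitem{lv} H. Lv, X. Bei, Z. Zheng and F. Wu (2023). Auction design for bidders with ex post ROI constraints. arXiv:2310.02064.

\bibitem{myerson} R. B. Myerson (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.

\bibitem{rs} E. Rivera Mora and P. Strack (2025). Working paper on dynamic implementation without expected utility, as described in \cite{azz}.

\bibitem{zz} M. Zhang and M. Zhang (2026). A note on robust full-surplus extraction with non-expected-utility buyers. arXiv:2612.32731.

\bibitem{zhuang} Z. Zhuang, Q. Yu, Y. Wang, K. Wang and Z. Wang (2026). Auction design with ROI-constrained bidders: truthfulness and revenue maximization. arXiv:2609.16522.

\end{thebibliography}

\end{document}
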